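# THE HIGHEST BREAKDOWN POINT IN ORTHOGONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

The signal-to-noise ratio $\Delta$ is known to limit the breakdown point of orthogonal regression M-estimates. We ask what limit it imposes on arbitrary estimates, in the Gaussian structural model with unknown intercept, error variance and signal covariance. An estimate breaks down when it can be made arbitrarily close to orthogonal to the true normal vector.

For estimates that are continuous on the contamination neighborhoods, the limit is at most $1-\pi/(4\arctan\sqrt{1+\Delta^2})$. This value is exact, in every dimension, once $\Delta$ exceeds an absolute constant. An explicit lower bound is given for all $\Delta$.

Without continuity, the limit is determined by a Gaussian version of Kakeya's needle problem. As $\Delta\to\infty$, its distance from 1 is of order $(\log\Delta)/\Delta$, uniformly in the dimension; in the plane the constant lies between 0.229 and 0.319. For a fixed fraction $\epsilon$ of outliers, the minimax bias tends to $1-\sin[\pi/(2N)]$, where $N=\lfloor 1/(1-\epsilon)\rfloor$.

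## 1. Introduction

In the Gaussian structural relationship model, an observation $Z\in R^{p+1}$ is a normal vector on the hyperplane $\beta'z=\alpha$ plus an independent spherical normal error. Its distribution is

$$P=N(\mu,\Sigma+\sigma^2I),\qquad \Sigma\beta=0,\qquad \beta'\mu=\alpha,\qquad\|\beta\|=1. \tag{1}$$

We assume that the second smallest eigenvalue $\lambda_1$ of $\Sigma$ is positive, so that the normal $\beta=\beta(P)$ is determined up to sign. The *signal-to-noise ratio* is $\sqrt{\lambda_1}/\sigma$. Let $\mathscr M_\Delta$ be the set of models (1) whose ratio is at least $\Delta>0$, and put

$$\kappa=\sqrt{1+\Delta^2},\qquad \kappa(P)=\sqrt{1+\lambda_1/\sigma^2}.$$

The actual distribution $F$ of the data lies in the neighborhood

$$\mathscr F_\epsilon(P)=\{(1-\epsilon)P+\epsilon H\}=\{F\colon F\ge(1-\epsilon)P\}$$

of an unknown $P\in\mathscr M_\Delta$. We call $P$ *compatible* with $F$ if $F\in\mathscr F_\epsilon(P)$.

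An estimate is identified with its asymptotic value $T(F)$, a unit vector defined up to sign. With the bias measure of Zamar (1989, 1992), its maximum bias and breakdown point are

$$\overline B_T(\epsilon)=\sup_{P\in\mathscr M_\Delta}\ \sup_{F\in\mathscr F_\epsilon(P)}\{1-|T(F)'\beta(P)|\},\qquad BP(T)=\sup\{\epsilon\colon \overline B_T(\epsilon)<1\}. \tag{2}$$

Zamar (1992) found the highest breakdown point of M-estimates with known $\sigma$. It is an increasing function of $\Delta$ and is smaller than $1/2$. How much of this limitation is due to M-estimates, and how much to the problem itself? We study two quantities:

- $\epsilon^*(\Delta)$, the supremum of $BP(T)$ over all $T$;
- $\epsilon_c(\Delta)$, the supremum of the $\epsilon$ for which some $T$ has $\overline B_T(\epsilon)<1$ and is continuous in total variation on $\bigcup_{P\in\mathscr M_\Delta}\mathscr F_\epsilon(P)$.

We allow $0<\epsilon<1$. The usual proof of the bound $1/2$ needs an unbounded parameter space [Davies and Gather (2005)] and does not apply to (2).

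Tyler (2005) conjectured that the best breakdown point for a principal component vector depends on the separation of the eigenvalues, and left its determination open. For $p=1$, ours is that question at the bivariate normal model with unknown center. Chen, Gao and Ren (2018) obtained minimax rates for principal subspaces when $\epsilon$ is small. Maunu and Lerman (2019) gave thresholds for exact recovery of a subspace from noiseless inliers, and Sando and Hino (2020) bounded the angular breakdown point of a particular estimate from below. List-decoding methods [e.g., Bakshi and Kothari (2021)] tolerate a majority of outliers but return several answers. These results do not determine $\epsilon_c$ or $\epsilon^*$.

Models $P_1,\dots,P_m$ with densities $f_1,\dots,f_m$ are all compatible with a single $F$ if and only if

$$(1-\epsilon)\,C(P_1,\dots,P_m)\le1,\qquad C(P_1,\dots,P_m)=\int\max_i f_i . \tag{3}$$

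We call $C$ the *cost* of the family. The case $m=2$ underlies the bias bounds of Huber (1964), Donoho and Liu (1988) and He and Simpson (1993). Here larger families are needed.

In Section 2 we study $\epsilon_c$ by means of triples of models. In Section 3 we show that $\epsilon^*$ is governed by a Kakeya problem: outliers can imitate a line in every direction at low cost by translating the lines so that they overlap. We also find the limiting minimax bias curve. Section 4 contains some extensions and open points.

## 2. Continuous estimates

Let

$$s=\frac{\kappa-\kappa^{-1}}2,\qquad \tau(\varphi)=\frac2\pi\arctan(s\sin\varphi),\qquad 0\le\varphi\le\frac\pi2. \tag{4}$$

The function $\tau$ is increasing and concave, and $1+\tau(\pi/2)=(4/\pi)\arctan\kappa$. Let $\varphi^*$ be the largest $\varphi\in[\pi/3,\pi/2]$ with $s^2\sin\varphi\sin2\varphi\ge1$, and let $\varphi^*=\pi/3$ if there is none. The following theorem is proved in the Appendix.

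**THEOREM 1.** *Let $p\ge1$.*

(a) *For every $\Delta>0$,*

$$\frac{\tau(\varphi^*)}{1+\tau(\varphi^*)}\ \le\ \epsilon_c(\Delta)\ \le\ 1-\frac{\pi}{4\arctan\kappa}. \tag{5}$$

(b) *There is an absolute constant $\Delta_0$ such that $\epsilon_c(\Delta)$ equals the upper bound for all $\Delta\ge\Delta_0$.*

(c) *Suppose that $\epsilon$ is below the lower bound, or that $\Delta\ge\Delta_0$ and $\epsilon$ is below the upper bound. Then, for small $\eta>0$, the estimate defined by (6) is continuous on the neighborhoods and has $\overline B_T(\epsilon)<1$. It is Fisher consistent and equivariant under rigid motions and changes of scale. Moreover, $T(F_n)\to T(F)$ almost surely for every $F$ in the neighborhoods, where $F_n$ is the empirical distribution.*

*The estimate.* Let $\mathscr A$ consist of all intersections of two sets of the form $\{q>0\}$ or $\{q\ge0\}$, with $q$ a polynomial of degree at most 2. In the manner of Yatracos (1985), measure the incompatibility of $P$ with $F$ by

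$$\delta(F,P)=\sup_{A\in\mathscr A}\{(1-\epsilon)P(A)-F(A)\}.$$

Let $\Lambda$ be the affine invariant measure $(\det\Gamma)^{-(p+3)/2}d\mu\,d\Gamma$ on the distributions $N(\mu,\Gamma)$. Then $T(F)$ is the leading eigenvector of

$$V(F)=\int_{\mathscr M_\Delta}[\eta-\delta(F,P)]_+\ \beta(P)\beta(P)'\,d\Lambda(P). \tag{6}$$

This estimate depends on $\epsilon$ and $\Delta$, but not on $\sigma$. At each ratio tabulated by Zamar (1992), the lower bound in (5) already exceeds the bound for M-estimates; see Table 1.

TABLE 1
*Highest breakdown point of M-estimates, and the bounds (5)*

| $\Delta$ | M-estimates | Lower bound | Upper bound |
|---|---|---|---|
| 1.0 | 0.14 | 0.159 | 0.178 |
| 1.5 | 0.22 | 0.240 | 0.262 |
| 2.0 | 0.27 | 0.296 | 0.317 |
| 3.0 | 0.33 | 0.375 | 0.379 |
| 10.0 | 0.44 | 0.466 | 0.466 |
| 100.0 | 0.49 | 0.497 | 0.497 |

REMARK 1. Our upper bounds on breakdown points use only rigid motions of one model with ratio $\Delta$. They therefore remain valid when $\sigma$ and the eigenvalues of $\Sigma$ are known.

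## 3. Arbitrary estimates and the Kakeya problem

The *zone* of half-width $w$ with normal $\beta$ is

$$\mathscr Z(\beta,w)=\{b\colon\|b\|=1,\ \arcsin|b'\beta|<w\}.$$

Let $K(w)$ be the infimum of the costs of finite families in $\mathscr M_\Delta$ whose zones $\mathscr Z(\beta(P_i),w)$ cover the unit sphere, and let

$$K=\sup_{w>0}K(w)=\lim_{w\downarrow0}K(w).$$

For $p=1$, we are asked to place an elongated normal density in every direction so that the upper envelope has least integral. With indicators of thin rectangles in place of densities, this is the Kakeya problem.

The next theorem is our main result. Its proof adapts the binary tree construction of Keich (1999) and the $L^2$ argument of Córdoba (1977) to Gaussian weights. Kakeya sets have also been connected with a pursuit game by Babichenko, Peres, Peretz, Sousi and Winkler (2014).

**THEOREM 2.** *Let $p\ge1$ and $\Delta>0$.*

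(a) $\epsilon^*(\Delta)=1-1/K$.

(b) $K<\kappa$.

(c) *With an $o(1)$ term that does not depend on $p$ and vanishes as $\Delta\to\infty$,*

$$\frac{\kappa}{64\log3\kappa}\le K\le[2\pi\log2+o(1)]\frac\kappa{\log\kappa}.$$

(d) *If $p=1$, then $K\ge[\pi-o(1)]\kappa/\log\kappa$ as $\Delta\to\infty$.*

PROOF. (a) Suppose that $(1-\epsilon)K>1$, and choose $w\in(0,\pi/2)$ with $(1-\epsilon)K(w)>1$. By (3) and compactness, the zones of half-width $w$ of the models compatible with a given $F$ cannot cover the sphere. Taking $T(F)$ outside them gives $\overline B_T(\epsilon)\le1-\sin w$.

If $(1-\epsilon)K<1$, then for every small $w$ some $F$ is compatible with a covering family. Any value of $T(F)$ then has bias greater than $1-\sin w$ at some member of the family. Hence $\overline B_T(\epsilon)=1$.

For the upper bounds on $K$, fix a model with $\sigma=1$ and $\lambda_1=\Delta^2$. Move it rigidly in the plane spanned by $\beta$ and an eigenvector for $\lambda_1$. The other coordinates integrate out of (3). If the normals take every direction in this plane, then every unit vector is orthogonal to one of them, so for each $w$ finitely many of their zones cover the sphere. Thus $K$ is at most the integral of any majorant of the planar densities.

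(b) We take the lines tangent to a small deltoid. Let $t_\theta=(\cos\theta,\sin\theta)'$, $n_\theta=(-\sin\theta,\cos\theta)'$ and $a(\theta)=\cos3\theta$, with derivative $\dot a$. Consider the $\pi$-periodic family

$$f_\theta(z)=\frac1{2\pi\kappa}\exp\Big\{-\frac{[n_\theta'z-\eta\dot a(\theta)]^2}2-\frac{[t_\theta'z-\eta a(\theta)]^2}{2\kappa^2}\Big\}.$$

Put $z=rt_\psi$, $\theta=\psi+x$ with $|x|\le\pi/2$, and $\omega=1-\kappa^{-2}$. The exponent equals

$$-\frac{r^2}{2\kappa^2}-\frac\omega2r^2\sin^2x+\eta rL(x)-\frac{\eta^2}2\Big[\dot a^2(\theta)+\frac{a^2(\theta)}{\kappa^2}\Big],$$

where $L(x)=\kappa^{-2}a(\theta)\cos x-\dot a(\theta)\sin x$. Write its supremum over $x$ as

$$-\frac{r^2}{2\kappa^2}+\frac{\eta ra(\psi)}{\kappa^2}+R_\eta(r,\psi).$$

Since $|L(x)-L(0)|$ is at most a constant times $|\sin x|$, the ratio $R_\eta/\eta^2$ is bounded uniformly in $r$, $\psi$ and $\eta$. For fixed $r>0$ the maximizing $x$ is $O(\eta)$, and $\dot L(0)=-\omega\dot a(\psi)$. Substituting $x=\eta v/r$ gives, as $\eta\to0$,

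$$\frac{R_\eta}{\eta^2}\to\sup_v\Big(-\frac{\omega v^2}2-\omega\dot av\Big)-\frac{\dot a^2}2-\frac{a^2}{2\kappa^2}=-\frac{a^2+\dot a^2}{2\kappa^2}.$$

Let $(r,\psi)$ be the polar coordinates of a $N(0,\kappa^2I)$ vector. Then $Er^2=2\kappa^2$, $Ea=0$, $Ea^2=1/2$ and $E\dot a^2=9/2$. By dominated convergence,

$$\int\sup_\theta f_\theta=\kappa E\exp\Big\{\frac{\eta ra}{\kappa^2}+R_\eta\Big\}=\kappa-\frac{2\eta^2}\kappa+o(\eta^2),$$

which proves (b).

(c) The lower bound is deduced from Theorem 3 below. For the upper bound, fix an integer $M\ge2$ and let $\gamma=\tan[\pi/(2M)]$. We construct lines $y=ax+b$ with all slopes $|a|\le\gamma$. Then $M$ rotated copies of this family contain all directions.

Use coordinates $z=\kappa(x,y)$, and center the model of each line at $(x,y)=(0,b)$. If $u$ is the distance from $(x,y)$ to the line, the density in these coordinates is

$$\frac\kappa{2\pi}\exp\Big\{-\frac{x^2+(y-b)^2+\Delta^2u^2}2\Big\}\le\frac\kappa{2\pi}e^{-x^2/2}e^{-\Delta^2(y-ax-b)^2/4}. \tag{7}$$

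Let $q(v)=\sqrt2\,\Phi^{-1}(v)$, where $\Phi$ is the standard normal distribution function. Put $x_j=q[j/(n+1)]$ for $1\le j\le n$, and $x_j=x_n$ for $j>n$. To each sequence of digits $e_j\in\{0,1\}$ assign the line

$$y=-\gamma x+2\gamma\sum_{j\ge1}e_j2^{-j}(x-x_j).$$

Every slope in $[-\gamma,\gamma]$ occurs. Fix $x$ and $J\le n$, and group the lines by their first $J-1$ digits. Their heights at $x$ lie in $2^{J-1}$ intervals of total length $\gamma\ell_J(x)$, where

$$\ell_J(x)=\sum_{k\ge0}2^{-k}|x-x_{J+k}|.$$

Integrating the resulting majorant of (7), first in $y$, gives

$$K\le\frac{M\kappa}{2\pi}\Big[\gamma I_n+O\Big(\frac{2^n}\Delta\Big)\Big],\qquad I_n=\int e^{-x^2/2}\min_{J\le n}\ell_J(x)\,dx. \tag{8}$$

For $|x|>x_n=-x_1$ we have $\ell_1(x)\le4|x|$. This range contributes at most $8e^{-x_n^2/2}=O(n^{-2}\log n)$ to $I_n$. For $x_J\le x\le x_{J+1}$,

$$\ell_J(x)=\sum_{k\ge1}2^{-k}(x_{J+k}-x_J)=\sum_{i\ge0}2^{-i}(x_{J+i+1}-x_{J+i}).$$

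The function $\rho=1/\dot q$ is positive and concave on $(0,1)$, and $e^{-q^2/2}=4\pi\rho^2$. With $U_j=[j/(n+1),(j+1)/(n+1)]$, the range $|x|\le x_n$ therefore contributes at most

$$4\pi\sum_{i\ge0}2^{-i}\sum_{J=1}^{n-1-i}\int_{U_J}\int_{U_{J+i}}\frac{\rho(v)}{\rho(\tilde v)}\,d\tilde v\,dv .$$

By concavity, the integrand is at most $\max\{v/\tilde v,(1-v)/(1-\tilde v)\}\le i+2$. It tends to 1 for fixed $i$ and $v$. Dominated convergence gives $I_n\le[8\pi+o(1)]/n$.

Take $n=\lfloor\log_2(\Delta/\log^2\Delta)\rfloor$ in (8). Then $K\le[4M\gamma\log2+o(1)]\kappa/\log\kappa$, and $4M\gamma\to2\pi$ as $M\to\infty$.

(d) Fix $L>1$. For a planar $P\in\mathscr M_\Delta$, let $k=\kappa(P)\ge\kappa$, and let $t$ and $u$ be the coordinates along and across its line, measured from its mean. Put

$$g_P=\frac L{2\sigma}\sqrt{\frac\kappa k}\ 1\{|u|\le\sigma/L,\ |t|\le Lk\sigma\}.$$

Direct integration gives

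$$\int g_P^2=L^2\kappa,\qquad\int g_P\sqrt{f_P}\ge c_L\sqrt{2\kappa},\qquad c_L=\frac{e^{-1/(4L^2)}}{2\sqrt\pi}\int_{-L}^Le^{-t^2/4}dt.$$

Strips of widths $d_1$ and $d_2$ at angle $\varphi$ meet in area $d_1d_2/\sin\varphi$. Hence $\int g_Pg_Q\le\min\{L^2\kappa,1/\sin\varphi\}$ when the lines of $P$ and $Q$ make angle $\varphi$.

Consider a finite family, of cost $C$, whose zones of half-width $w$ cover the circle. For each $\theta\in[0,\pi)$, let $P(\theta)$ be its first member whose line has direction within $w$ of $\theta$. Let $G=\int_0^\pi g_{P(\theta)}d\theta$. By the Cauchy–Schwarz inequality,

$$2\pi^2c_L^2\kappa\le\Big(\int G\max_i\sqrt{f_i}\Big)^2\le C\int G^2\le2\pi C\int_0^{\pi/2}\min\Big\{L^2\kappa,\frac1{\sin(\varphi-2w)_+}\Big\}d\varphi .$$

Taking the infimum over families and letting $w\to0$ gives $K\ge\pi c_L^2\kappa/[\log\kappa+O(1)]$, where the $O(1)$ term depends only on $L$. Since $c_L\to1$ as $L\to\infty$, (d) follows. □

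*An estimate that does not depend on $\epsilon$ or $\Delta$.* Fix $D\ge64$. Call a pair $(P,c)$, with $P$ any model (1) and $0<c\le1$, *admissible* for $F$ if

$$F\ge cP\quad\text{and}\quad c\,\kappa(P)\ge D\log(3/c).$$

Let $T_D(F)$ be any unit vector $b$ that maximizes

$$\inf\Big\{\frac{\arcsin|b'\beta(P)|}c\colon(P,c)\text{ admissible for }F\Big\}. \tag{9}$$

A maximizer exists by upper semicontinuity; if no pair is admissible, $b$ is arbitrary. The set of maximizers is equivariant under rigid motions and changes of scale. The following theorem is proved in the Appendix, independently of Theorem 2.

**THEOREM 3.** *Let $p\ge1$, $0<\epsilon<1$ and $N=\lfloor1/(1-\epsilon)\rfloor$.*

(a) *If $D\ge64$ and $(1-\epsilon)\kappa\ge D\log[3/(1-\epsilon)]$, then*

$$\overline B_{T_D}(\epsilon)\le1-\sin\Big[\frac\pi2\Big(1-\frac7{\sqrt D}\Big)(1-\epsilon)\Big].$$

(b) *Every estimate has $\overline B_T(\epsilon)\ge1-\sin[\pi/(2N)]$. For fixed $\epsilon$, uniformly in $p$,*

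$$\lim_{\Delta\to\infty}\inf_T\overline B_T(\epsilon)=1-\sin\frac\pi{2N}.$$

*Consequences for the breakdown point.* If $c=64(\log3\kappa)/\kappa<1$, then $1-\epsilon=c$ satisfies the condition of Theorem 3(a) with $D=64$, because $c\ge1/\kappa$. Hence

$$BP(T_{64})\ge1-\frac{64\log3\kappa}\kappa .$$

This gives the lower bound in Theorem 2(c), which is trivial if $c\ge1$. The single estimate $T_{64}$ thus attains the optimal order as $\Delta\to\infty$. For $p=1$, Theorem 2 gives

$$\Big[\frac1{2\pi\log2}-o(1)\Big]\frac{\log\Delta}\Delta\le1-\epsilon^*(\Delta)\le\Big[\frac1\pi+o(1)\Big]\frac{\log\Delta}\Delta .$$

REMARK 2. The limiting minimax angular error is $0^\circ$ for $\epsilon<1/2$, $45^\circ$ for $1/2\le\epsilon<2/3$, $60^\circ$ for $2/3\le\epsilon<3/4$, and so on. Beyond $1/2$ an estimate must compromise between several hyperplanes, and by Theorem 1 it cannot do so continuously.

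## 4. Some extensions and open points

*Known intercept.* Suppose that $\alpha=0$ is known. The proof of Theorem 2(a) is unchanged. For $p=1$ the problem becomes elementary, and $K=\kappa$. The concentric family has cost $\kappa$. Conversely, give each distinct line of a covering family the double wedge of directions nearest to it. By the argument of Lemma 1 below, a wedge extending through angles $\theta_1$ and $\theta_2$ on the two sides of the line has probability at least $\pi^{-1}\sum_j\arctan(\kappa\tan\theta_j)$. The sum of these bounds tends to $\kappa$ as $w\to0$. So, by Theorem 2(b), not knowing the intercept lowers the highest breakdown point in the plane at every $\Delta$.

For $p\ge2$, the upper bound in Theorem 2(c) persists even when $\alpha=0$. Translate a finite covering subfamily of the planar construction by a large distance $R$ perpendicular to its plane. Then tilt each model about its mean by $O(1/R)$ so that its hyperplane contains the origin. The normals and the cost change by $o(1)$.

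*Sample versions.* For fixed $\epsilon$ and $\Delta$, call $P\in\mathscr M_\Delta$ compatible with the sample if $F_n(A)\ge(1-\epsilon)P(A)-n^{-1/3}$ for every intersection $A$ of at most $3/(1-\epsilon)$ sets $\{q>0\}$, with $q$ quadratic. These sets form a Vapnik–Chervonenkis class, so the true model is almost surely compatible for all large $n$.

With equal weights, the proof of Lemma 3 uses domination on at most $3/(1-\epsilon)$ such sets. For $D>64$, its second inequality therefore holds with $1+o(1)$ in place of 1. Consequently, a maximizer of $\inf|b'\beta(P)|$, the infimum being over the compatible models, satisfies the upper bounds of Theorem 3 asymptotically. We make no claim that any of our estimates is easy to compute.

*Open points.* Our proof gives no numerical value for $\Delta_0$, and we do not know whether the upper bound in (5) is exact for all $\Delta$. Nor have we shown that $K(\log\kappa)/\kappa$ converges. In the plane, its limit points lie in $[\pi,2\pi\log2]$.

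## APPENDIX

For models $P_i$ write $\beta_i=\beta(P_i)$, and let $u_i(z)=\beta_i'z-\alpha_i$ be the orthogonal residual. Let $\varphi_{ij}=\arccos|\beta_i'\beta_j|$, which satisfies the triangle inequality. Let $d_{ij}=C(P_i,P_j)-1$ be the total variation distance.

Suppose that $\varphi_{ij}>0$, and choose signs so that $\beta_i'\beta_j\ge0$. Under $P_i$,

$$u_j=u_i\cos\varphi_{ij}+v\sin\varphi_{ij}, \tag{10}$$

where $u_i\sim N(0,\sigma_i^2)$, and $v$ is normal, independent of $u_i$, with variance at least $\kappa^2(P_i)\sigma_i^2$.

### Proof of Theorem 1

We need two lemmas, on the costs of pairs and of triples.

**LEMMA 1.** *If $P_1,P_2\in\mathscr M_\Delta$, then $d_{12}\ge\tau(\varphi_{12})$. Equality holds if $P_1$ has ratio $\Delta$ and $P_2$ is its rotation about the mean in the plane of $\beta_1$ and an eigenvector for $\lambda_1$.*

PROOF. Assume that $\varphi=\varphi_{12}>0$. By (10), $|u_2|\le|u_1|$ if and only if $v/u_1\in I=[-\cot(\varphi/2),\tan(\varphi/2)]$. Since $I$ contains 0 and $u_1$ is symmetric, the conditional probability of this event given $v$ is even and nonincreasing in $|v|$. Its expectation is therefore largest when $v$ has mean 0 and variance $\kappa^2\sigma_1^2$. In that case $v/u_1$ is Cauchy with scale $\kappa$, so

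$$P_1(|u_2|\le|u_1|)\le\frac1\pi\Big[\arctan\frac{\cot(\varphi/2)}\kappa+\arctan\frac{\tan(\varphi/2)}\kappa\Big]=\frac{1-\tau(\varphi)}2 .$$

The same holds with the indices exchanged, which gives the inequality. For the rotated pair both bounds are equalities, and $\{|u_1|<|u_2|\}=\{f_1>f_2\}$. □

Call a triple *frustrated* if $(\beta_1'\beta_2)(\beta_2'\beta_3)(\beta_3'\beta_1)\le0$. This property does not depend on the signs of the normals. Let $C_3$ be the infimum of the costs of frustrated triples in $\mathscr M_\Delta$, with repetitions allowed.

**LEMMA 2.** *We have $1+\tau(\varphi^*)\le C_3\le1+\tau(\pi/2)$. The second inequality is an equality for $\Delta\ge\Delta_0$, an absolute constant.*

PROOF. A rotated pair with orthogonal normals, one member being repeated, gives the upper bound.

The normals of a frustrated triple can be signed so that each step of the spherical path $\beta_1,\beta_2,\beta_3,-\beta_1$ is at most $\pi/2$. Also, $\max_i f_i\ge\sum_i f_i-\sum_{i<j}\min(f_i,f_j)$. Thus the angles and the cost $C$ satisfy

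$$\varphi_{12}+\varphi_{13}+\varphi_{23}\ge\pi,\qquad C\ge d_{12}+d_{13}+d_{23}. \tag{11}$$

Label the models so that $\varphi_{12}\ge\varphi_{13}\ge\varphi_{23}$. If $\varphi_{12}\ge\varphi^*$, Lemma 1 gives $C\ge1+\tau(\varphi^*)$. Otherwise $\varphi^*>\pi/3$. Since $\tau$ is increasing and concave, (11) and Lemma 1 then give

$$C\ge2\tau(\varphi^*)+\tau(\pi-2\varphi^*)\ge1+\tau(\varphi^*).$$

The last step uses $\arctan a+\arctan b\ge\pi/2$ for positive $a,b$ with $ab\ge1$.

Suppose that the last assertion fails. Then there are frustrated triples with $C<1+\tau(\pi/2)<2$ along a sequence $\Delta\to\infty$, possibly in varying dimensions. Project each triple onto a subspace of dimension $\min(3,p+1)$ containing its normals. This preserves the normals and membership in $\mathscr M_\Delta$, and does not increase the cost. So we may assume that the dimension is fixed.

Put $x=\pi/2-\varphi_{12}$. Lemma 1 shows that $x>0$, and (11) gives $\varphi_{23}\ge2x$ and $\varphi_{13}\ge\pi/4$. Hence $d_{12}\to1$ and $d_{13}\to1$. By (11), $0<d_{23}\to0$.

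Make an affine change of variables so that $P_2=N(0,I)$. This does not affect $C$ or the $d_{ij}$. The difference $\vartheta$ between the mean and covariance parameters of $P_3$ and $P_2$ then tends to 0. The normal family is differentiable in $L^1$, so along a subsequence

$$(f_3-f_2)/\|\vartheta\|\to qf_2\quad\text{in }L^1,$$

where $q$ is a nonzero polynomial. The set $E=\{f_1>f_2\}$ has $P_2(E)\le1-d_{12}\to0$. It follows that $\int_E|f_3-f_2|=o(\|\vartheta\|)=o(d_{23})$. Therefore, eventually,

$$C\ge1+d_{12}+\int_{E^c}(f_3-f_2)_+\ge1+d_{12}+\frac{d_{23}}2\ge1+\tau\Big(\frac\pi2-x\Big)+\frac{\tau(2x)}2 .$$

By concavity, $\tau(\varphi)\ge(2\varphi/\pi)\tau(\pi/2)$. So the right-hand side is at least $1+\tau(\pi/2)$, a contradiction. □

PROOF OF THEOREM 1. Let $P_\theta$ be the rotation through $\theta$ described in Lemma 1, with normal $\beta_\theta$ and density $f_\theta$. Let $F_\theta$ have density proportional to $\max(f_\theta,f_{\theta+\pi/2})$. If $(1-\epsilon)[1+\tau(\pi/2)]\le1$, then both $P_\theta$ and $P_{\theta+\pi/2}$ are compatible with $F_\theta$. For continuous $T$, the function

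$$g(\theta)=[T(F_\theta)'\beta_\theta]\,[T(F_\theta)'\beta_{\theta+\pi/2}]$$

is well defined and continuous. Since $F_{\pi/2}=F_0$ and $\beta_\pi=-\beta_0$, we have $g(\pi/2)=-g(0)$. So $g$ vanishes somewhere, and $\overline B_T(\epsilon)=1$. This proves the upper bound in (5).

By Lemma 2, it remains to verify the properties in (c) whenever $(1-\epsilon)C_3>1$. Choose $\eta>0$ with $C_0=(1+3\eta)/(1-\epsilon)<C_3$. Define $\varphi_0<\pi/2$ by $1+\tau(\varphi_0)=C_0$.

Let $F\in\mathscr F_\epsilon(P_0)$ with $P_0\in\mathscr M_\Delta$, and let $G$ be any distribution with $\sup_{A\in\mathscr A}|G(A)-F(A)|<\eta$. The set $S=\{P\in\mathscr M_\Delta\colon\delta(G,P)<\eta\}$ is a relative neighborhood of $P_0$. It has positive $\Lambda$-measure, because $\mathscr M_\Delta$ is the closure of its interior among nonsingular normal distributions.

Given three members of $S$, partition the space according to which density is largest, breaking ties by index. The parts belong to $\mathscr A$, so the triple has cost at most $C_0$. This has two consequences:

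1. $S$ lies within total variation distance $C_0-1<1$ of $P_0$, hence in a compact parameter set that does not depend on $G$.
2. $S$ contains no frustrated triple, and all its angles are at most $\varphi_0$. Choosing signs with $\beta(P)'\beta(P_0)>0$, we get $\beta(P)'\beta(Q)\ge\cos\varphi_0$ for all $P,Q\in S$.

We now use the Perron–Frobenius argument. Let $\nu$ be the finite weight measure in $V(G)$, and let $b$ be a unit eigenvector for the largest eigenvalue $l>0$. Then $h(P)=b'\beta(P)$ is a leading eigenfunction of the kernel $\beta(P)'\beta(Q)$ on $L^2(\nu)$. The kernel is strictly positive, so $h$ has constant sign almost everywhere; otherwise $|h|$ would have a larger Rayleigh quotient. Take $h\ge0$.

Since $lb=\int h\beta\,d\nu$, no two leading eigenvectors are orthogonal, and so $l$ is simple. Also $l\le\int h\,d\nu$, whence

$$b'\beta(P_0)\ge l^{-1}\cos\varphi_0\int h\,d\nu\ge\cos\varphi_0 .$$

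Thus $\overline B_T(\epsilon)\le1-\cos\varphi_0<1$.

The function $\delta(G,P)$ is 1-Lipschitz in $G$ for uniform distance over $\mathscr A$. By the first consequence above, $V$ is continuous at $F$ for this distance, and hence so is $T$. This implies continuity in total variation. It also implies $T(F_n)\to T(F)$ almost surely, because $\mathscr A$ is a Vapnik–Chervonenkis class.

Equivariance follows from the invariance of $\mathscr A$, $\mathscr M_\Delta$ and $\Lambda$. Finally, $P_0$ is symmetric under reflection in its hyperplane, so $T(P_0)$ is either parallel or orthogonal to $\beta(P_0)$. The second case has been excluded. □

### Proof of Theorem 3

We use the following theorem of Jiang and Polyanskii (2017), conjectured by Fejes Tóth: *in any dimension, if finitely many zones cover the unit sphere, then their half-widths sum to at least $\pi/2$.*

The selection in the next lemma is a discrete form of the classical Frostman and Vitali arguments. Write $c(J)=\sum_{j\in J}c_j$.

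**LEMMA 3.** *Let $D\ge64$, $h=1/\sqrt D$ and $a>0$. Suppose that $(P_i,c_i)$, $1\le i\le m$, are admissible for $F$, and that the zones $\mathscr Z(\beta_i,ac_i)$ cover the sphere. Then some set $J$ of indices satisfies*

$$(a+4h)\,c(J)\ge\pi/2,\qquad(1-4h)\,c(J)\le1 .$$

PROOF. Order the pairs so that $c_1\ge\dots\ge c_m$, and measure diameters by the angles $\varphi_{ij}$. Call a set of indices *sparse* if $\operatorname{diam}I\ge h\,c(I)$ for each subset $I$ with at least two elements. Scan the indices in order, keeping each one whose addition leaves the kept set sparse. Let $J$ be the resulting set.

For every $k$ there is a nonempty $I_k\subset J$ with

$$c_k\le c(I_k),\qquad\operatorname{diam}(I_k\cup\{k\})\le2h\,c(I_k).$$

If $k$ was kept, take $I_k=\{k\}$. If not, take a set of earlier kept indices that together with $k$ violates the sparseness inequality.

Go through the sets $I_k$ by decreasing mass, retaining each one that is disjoint from those already retained. Choose a normal $\beta_I$ from each retained set $I$. Every $I_k$ meets a retained $I$ with $c(I)\ge c(I_k)$. The angle between $\beta_k$ and $\beta_I$ is then at most $4h\,c(I)$, so

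$$\mathscr Z(\beta_k,ac_k)\subset\mathscr Z\big(\beta_I,(a+4h)c(I)\big).$$

The retained sets are disjoint subsets of $J$. The zone theorem now gives the first inequality.

For the second, let $J_0\subset J$ have $c(J_0)\le3$, and fix $i\in J_0$. List the other $j\in J_0$ by increasing $\varphi_{ij}$. Let $S_j$ be the sum of $c_i$ and the weights listed up to and including $j$. Sparseness gives $2\varphi_{ij}\ge hS_j$, and so

$$\sum_{j\in J_0\setminus\{i\}}\frac{c_j}{\varphi_{ij}}\le\frac2h\sum_j\frac{c_j}{S_j}\le\frac2h\log\frac3{c_i}. \tag{12}$$

Put $r_i=[c_i/\kappa(P_i)]^{1/2}$ and consider the disjoint sets

$$A_i=\{|u_i|/r_i<|u_j|/r_j\text{ for all }j\in J_0\setminus\{i\}\},\qquad i\in J_0.$$

By (10), under $P_i$ the conditional density of $u_j$ given $u_i$ is at most $[\sqrt{2\pi}\,\kappa(P_i)\sigma_i\sin\varphi_{ij}]^{-1}$. Since $E|u_i|=\sigma_i\sqrt{2/\pi}$,

$$c_iP_i\Big(|u_j|\le\frac{r_j}{r_i}|u_i|\Big)\le\frac{2r_ir_j}{\pi\sin\varphi_{ij}}\le\frac{r_ir_j}{\varphi_{ij}} .$$

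For $i<j$, admissibility and $c_j\le c_i$ give $r_ir_j\le h^2c_ic_j/\log(3/c_i)$. Summing over $J_0$ and using (12),

$$1\ge\sum_iF(A_i)\ge\sum_ic_iP_i(A_i)\ge c(J_0)-2\sum_{i<j}\frac{r_ir_j}{\varphi_{ij}}\ge(1-4h)\,c(J_0).$$

In particular $c(J_0)\le2$, because $4h\le1/2$. If $c(J)>3$, then $J$ would have a subset with mass in $(2,3]$, since each $c_j\le1$. This is impossible, so we may take $J_0=J$. □

PROOF OF THEOREM 3. Under the hypotheses of Lemma 3,

$$a\ge\frac\pi2(1-4h)-4h>a_D,\qquad a_D=\frac\pi2(1-7h).$$

By compactness, the zones $\mathscr Z(\beta(P),a_Dc)$ of all the admissible pairs therefore fail to cover the sphere. So the maximum of (9) is at least $a_D$. Under the condition in (a), the true model with $c=1-\epsilon$ is admissible. This proves (a).

For (b), take $N$ models whose normals are coplanar and equally spaced at angles $\pi/N$. Since $1/N\ge1-\epsilon$, all of them are compatible with their average. Every unit vector $b$ has $|b'\beta_i|\le\sin[\pi/(2N)]$ for some $i$, which gives the lower bound.

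Conversely, put $c=1-\epsilon$ and $D=c\kappa/\log(3/c)$. For large $\Delta$, independently of $p$, we have $D\ge64$ and $(1-4h)c(N+1)>1$. Suppose that the zones of half-width $w$ of the models in $\mathscr M_\Delta$ compatible with $F$ cover the sphere. Apply Lemma 3 to a finite subcover, with all weights equal to $c$ and $a=w/c$. Its second inequality gives $|J|\le N$, and its first then gives $w\ge\pi/(2N)-4hc$.

For any smaller $w$, we can therefore choose $T(F)$ outside these zones for every $F$, so that $\overline B_T(\epsilon)\le1-\sin w$. Since $h\to0$ as $\Delta\to\infty$, (b) follows. □
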